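# The Limits of Data Perturbation for Likelihood Estimation of a Singular Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Chae, Kim, Kim and Lin (2023) estimate a singular distribution by adding Gaussian noise to the data and maximizing the likelihood over sparse ReLU generators. For a generator of smoothness $\beta$ and intrinsic dimension $t$, they obtain the Wasserstein rate $n^{-\beta/(2\beta+2t)}$, uniformly in the known latent distribution, and they ask for a matching lower bound for this estimator. We prove such a bound, up to logarithmic factors, for $\beta\ge2$. For each large $n$ we construct one discrete latent distribution for which no perturbation level and no choice of depth or sparsity improves the exponent. The perturbed likelihood is then polynomially slower than a known adversarial estimator. The latent distribution is essential. When it is uniform, the same estimator, with a single perturbation level and a network size drawn at random, has a strictly better exponent for every composite class.

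## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations of $X=f_*(Z)+\epsilon\in\mathbb R^D$. Here $Z$ has a known distribution $P_Z$ on $(0,1)^d$, the generator $f_*$ is unknown, and $\epsilon\sim\mathcal N(0,\sigma_*^2I_D)$ is independent of $Z$. The target is the distribution $Q_*$ of $f_*(Z)$, which is typically singular.

Chae, Kim, Kim and Lin (2023), henceforth CKKL, add artificial noise of standard deviation $\tilde\sigma$ and compute a sieve maximum likelihood estimator (MLE) $\hat Q$. For $f_*$ of smoothness $\beta$ and intrinsic dimension $t$, their Theorem 9 gives

$$\mathbb E\,W_1(\hat Q,Q_*)\lesssim n^{-\frac{\beta}{2\beta+2t}}(\log n)^{3/2}+\sigma_*\sqrt{\log n}.\tag{1.1}$$

Neither the architecture nor the constants depend on $P_Z$. Faster estimators exist, so the question is whether (1.1) reflects the estimator or only its analysis. At the end of their Section 3.5, CKKL propose the matching bound

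$$\inf_{\tilde\sigma\ge0}\ \sup_{Q_*}\ \mathbb E\,W_1(\hat Q,Q_*)\gtrsim n^{-\frac{\beta}{2\beta+2t}}+\sigma_*\tag{1.2}$$

and leave it open.

Firstly, we prove (1.2), up to logarithms, for $\beta\geq 2$ and a suitable discrete latent distribution (Theorem 4). The result concerns the actual maximizer over the ReLU sieve, whose depth and sparsity may be tuned with knowledge of $P_Z$. Hence the exponent in (1.1) is sharp in the generality in which it is stated.

Secondly, we show that the uniform latent distribution behaves differently (Theorem 7). A network size drawn independently of the data gives the rate $n^{-\beta/(2\beta+(2-\theta)t)}$ for an explicit $\theta>0$. The difference is that a generator can split uniform latent mass in any proportion, but cannot split an atom.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

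### 1.1 Related Work

Chae (2022) constructed an adversarial estimator with rate $n^{-\beta/(2\beta+t)}+\sigma_*$, up to logarithms. He also gave minimax lower bounds of the form $n^{-\beta/(2\beta+t-2)}+\sigma_*/\sqrt n$. Stéphanovitch, Aamari and Levrard (2024) attained the first of these terms for Hölder generators on a torus, and Tang and Yang (2023) found minimax rates on submanifolds. Since these estimators beat (1.1), the first term of (1.2) cannot come from a minimax argument. Martinez, Tang and Lin (2026) extended (1.1) to stratified spaces with the same form of exponent. We know of no earlier matching lower bound for the perturbed sieve MLE. Suboptimality of likelihood methods in other models is classical (Birgé and Massart, 1993).

Several of our tools are borrowed. Moment matching is standard for Gaussian mixtures (Wu and Yang, 2020), and Durot and Mukherjee (2024) study deconvolution with vanishing noise without a generator constraint. Storing many values in one weight is the bit-extraction idea (Bartlett et al., 2019), which we implement with the tent map (Telgarsky, 2016). The exponential likelihood inequalities follow Barron and Cover (1991) and Wong and Shen (1995). Testing an MLE in mixture directions goes back to Lindsay (1983).

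### 1.2 Notations and Definitions

Write $\ell=\log n$, $x_+=x\vee0$ and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The density of $\mathcal N(0,\sigma^2I_D)$ is $\phi_\sigma$. A capital letter denotes the measure with the corresponding lowercase density.

Constants, including those in $\lesssim$ and $\asymp$, depend only on the generator class and on the number $\gamma$ below. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. All statements are for sufficiently large $n$.

## 2. Deep Generative Models

Let $Q_f$ be the distribution of $f(Z)$, and let $p_{f,\sigma}=Q_f*\phi_\sigma$. As in CKKL, $\mathcal F(L,\mathbf p,s,K)$ consists of the ReLU networks $(0,1)^d\to[-K,K]^D$ with $L$ hidden layers, widths $\mathbf p$ and sparsity $s$, whose weights and biases lie in $[-1,1]$.

Fix a sufficiently large constant $C_0$. We call an architecture *regular* if

$$L\ge C_0,\qquad s\ge C_0L,\qquad \min_{1\le i\le L}p_i\ge C_0\vee (s/\ell^2).$$

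These conditions exclude bottlenecks but put no upper bound on $L$ or $s$. The architecture behind (1.1), with $L\asymp\ell$ and widths of order $s/\ell$, is regular.

We use two known entropy bounds.

**(F1)** For $0<\delta<1/2$, the logarithm of the $\delta$-covering number of $\mathcal F(L,\mathbf p,s,K)$ in the uniform norm is $O(sL\log(sL/\delta))$. See Schmidt-Hieber (2020, Lemma 5); unused units can be deleted, so the widths may be taken to be $O(s)$.

**(F2)** If $L,s\le n^{C}$ and $1/n\le\tau\le2$, the densities $p_{f,\tau}$ with $f\in\mathcal F(L,\mathbf p,s,K)$ are covered by $\exp(O(sL\ell))$ brackets of Hellinger size $1/n$. This follows from (F1) and Lemma 1 of CKKL.

## 3. Convergence Rate of a Sieve MLE

### 3.1 Assumption on the True Distribution

Let $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$, with $K\ge1$, be the composite class of CKKL. Its members are $f=g_q\circ\dots\circ g_0$. The layer $g_j$ has $d_j$ inputs, and each of its components depends on at most $t_j$ of them and has $\beta_j$-Hölder norm at most $K$. Put $\tilde\beta_j=\beta_j\prod_{i>j}(\beta_i\wedge1)$, and let $(t,\beta)$ be the pair $(t_j,\tilde\beta_j)$ maximizing $t_j/\tilde\beta_j$. Lemma 5 of CKKL states the following.

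**(F3)** Every $f\in\mathcal G$ is within uniform distance $\delta$ of a network of depth $O(\log\delta^{-1})$ and sparsity $O(\delta^{-t/\beta}\log\delta^{-1})$.

Let $\mathcal G_0$ consist of those $f\in\mathcal G$ whose image has a convex closure with empty interior. Closed convex sets have infinite reach, so these generators satisfy the geometric assumptions behind (1.1).

In Sections 3.3 and 3.4 we assume that $K$ is a large constant and

$$\beta\ge2,\qquad \min_j\beta_j\ge1,\qquad \min_j d_j\ge t,\qquad D>t.\tag{3.1}$$

This includes the Hölder class with $q=0$ and $t=d<D$. Under (3.1), every map $(0,1)^t\to[0,1]^t$ whose $\beta$-Hölder norm is at most a given constant defines a member of $\mathcal G$: the other layers just copy coordinates. We identify $\mathbb R^t$ with a subspace of $\mathbb R^D$ by appending zeros, and embed $(0,1)^t$ in the latent cube by appending coordinates equal to $1/2$.

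### 3.2 A Sieve MLE

From now on, $X_1,\dots,X_n$ denote the perturbed observations and $\mathbb P_n$ their empirical measure. Their density is $p_*=p_{f_*,\tau}$, where $\tau^2=\sigma_*^2+\tilde\sigma^2$. We assume

$$\sigma_*\le1,\qquad n^{-\gamma}\le\sigma_{\min}\le\tau\le\sigma_{\max}\tag{3.2}$$

for a fixed $\gamma\geq 1$. The case $\sigma_{\min}=\sigma_{\max}$ of known variance is allowed. Put

$$R(p)=\sum_{i=1}^n\log\frac{p}{p_*}(X_i).$$

A *sieve MLE* is any estimator $(\hat f,\hat\sigma)$, based on the perturbed data, that maximizes $R(p_{f,\sigma})$ over $\mathcal F\times[\sigma_{\min},\sigma_{\max}]$ up to an additive error of 1. We write $\hat Q=Q_{\hat f}$ and $\hat p=p_{\hat f,\hat\sigma}$.

### 3.3 Effect of the Noise Level

Large noise harms every estimator.

**Proposition 1.** *Assume (3.1). Suppose that $P_Z(Z_1\in I)\ge|I|$ for every interval $I\subset[0.1,0.2]$ with $|I|\ge\ell^{-2}$. Then every estimator based on the perturbed data satisfies*

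$$\sup_{f_*\in\mathcal G_0}\mathbb E\,W_1(\hat Q,Q_*)\gtrsim(\tau\wedge1)\,\ell^{-\beta-2}.$$

Taking $\tilde\sigma=0$ shows that the term $\sigma_*$ in (1.1) is unavoidable up to logarithms, also for the uniform latent distribution.

### 3.4 A Matching Lower Bound

Put $m=\lceil n^{1/(\beta+t)}\rceil$ and

$$h=\frac1{10m},\quad M=m^t,\quad M_1=\lfloor M/\ell^6\rfloor,\quad N=2M+2M_1,\quad a=\sqrt{N/n},\quad\delta=h^\beta.$$

Then $a\asymp n^{-\beta/(2\beta+2t)}$, $\delta\asymp a^2$ and $a\lesssim h$.

Let $A$ be the grid of points $(0.1+hi_1,\dots,0.1+hi_t)$ with $0\le i_j<m$. Index it by the affine function $\iota=\sum_jm^{j-1}i_j$, and let $A_1=\{\iota<M_1\}\subset A$. For $\omega\in\{1,\dots,16\}^A$, define

$$B=\{u+(0.2+\delta\omega_u)e_1:u\in A\},\qquad E'=A_1+0.4e_1,\qquad E=A_1+0.7e_1.$$

The latent distribution $P_Z^{\omega}$ gives mass $(1+a)/N$ to each point of $A\cup E$ and mass $(1-a)/N$ to each point of $B\cup E'$. We call these atoms *heavy* and *light*.

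The next two lemmas separate small networks from large ones.

**Lemma 2.** *There is an $\omega$ with the following property. For every network $f$ with $sL\le M/\ell^2$, at most $M/4$ of the points $u+\delta\omega_ue_1$, $u\in A$, lie within distance $\delta/4$ of $f(A)$.*

We fix this $\omega$ and put $x_0=(0.7,\tfrac12,\dots,\tfrac12)\in\mathbb R^t$.

**Lemma 3.** *Suppose the architecture is regular and $sL>M/\ell^2$. For every map $y:E\cup E'\to[-2,2]^D$, some $f\in\mathcal F$ equals $x_0$ on $A\cup B$ and satisfies $|f-y|\le n^{-\gamma-2}$ on $E\cup E'$.*

**Theorem 4.** *Assume (3.1) and let $P_Z=P_Z^\omega$. There is a constant $C$ such that, for every regular architecture, all noise levels satisfying (3.2), and every sieve MLE,*

$$\sup_{f_*\in\mathcal G_0}\mathbb E\,W_1(\hat Q,Q_*)\ge(\log n)^{-C}\Big(n^{-\frac{\beta}{2\beta+2t}}+\sigma_*\Big).$$

The reason is as follows. Per observation, the likelihood charges about $a^2$ for a relative mass error $a$, and about $\delta^2/\tau^2$ for a displacement $\delta$. When $\tau\ll a$, it prefers the mass error, although $W_1$ charges $a$ for that error and only $\delta\asymp a^2$ for the displacement. A small network can obtain the correct positions only by exchanging heavy and light atoms, so it exchanges them. A large network makes similar exchanges to follow sampling fluctuations. In both cases the errors have one sign and add up.

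The adversarial rate $n^{-\beta/(2\beta+t)}+\sigma_*$ of Chae (2022, Theorem 3.2) also holds uniformly in $P_Z$. For small $\sigma_*$, Theorem 4 therefore separates the two methods by a power of $n$.

**Remark 5.** For a given $\tau$, the proof uses only two true generators, and they do not depend on the architecture. So the bound also holds for a random regular architecture independent of the data.

If $L,s\le n$, the latent distribution may have a smooth density. Spread each atom over a ball of radius $e^{-n^2}$. Networks are $e^{O(n\ell)}$-Lipschitz, so the sampling law, the log-likelihoods on bounded data and the losses change negligibly. The proof tolerates any bounded optimization error.

### 3.5 The Uniform Latent Distribution

Now let $P_Z$ be uniform on $(0,1)^d$, and let $\mathcal G$ be any composite class. Its members are Hölder continuous with exponent $\alpha=\prod_j(\beta_j\wedge1)$. Define

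$$\kappa=\frac t\beta,\qquad\theta=\frac{\kappa}{2+2\kappa}\wedge\frac{2\kappa}{2+\kappa+d/\alpha},\qquad r=n^{-\frac{\beta}{2\beta+(2-\theta)t}}.$$

Note that $0<\theta<1/2$. For large integer constants $C_1$ and then $C_2$, put

$$J=\lceil r^{-2\theta}\rceil,\qquad s_0=\lceil C_2\,\ell\,r^{-\kappa(2-\theta)}/J\rceil,\qquad\lambda=r\ell.$$

For $J<j\le2J+1$, let $\mathcal F_j$ be the sieve of depth $C_1j$ whose sparsity and hidden widths all equal $s_0j$. These architectures are regular and nested.

Divide the latent cube into $\lceil r^{-\theta/\alpha}\rceil^d$ equal cells. Let $\mathcal W$ be the set of probability densities that are constant on each cell and take values in $[1/2,2]$. Given $f_*$, let $g$ be its approximation from (F3) with error $r^{1+\theta}$. Let $Q^w$ be the image under $g$ of the density $w\in\mathcal W$.

**Lemma 6.** *For $J<j\le2J$, $f\in\mathcal F_j$ and $w\in\mathcal W$, there is an $f'\in\mathcal F_{j+1}$ such that $Q_{f'}$ is within total variation distance $n^{-D-9}$ of $(1-\lambda)Q_f+\lambda Q^w$.*

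The maximal likelihood cannot increase much at most steps $j\to j+1$. At those steps, Lemma 6 shows that reweighting hardly improves the MLE, which forces its mass to be well allocated.

**Theorem 7.** *Let $P_Z$ be uniform, $\sigma_*\le1$, $\tilde\sigma=r$ and $\sigma_{\min}=\sigma_{\max}=\tau$. Draw $j$ uniformly from $\{J+1,\dots,2J\}$, independently of the data. Then a sieve MLE over $\mathcal F_j$ satisfies*

$$\sup_{f_*\in\mathcal G}\mathbb E\,W_1(\hat Q,Q_*)\lesssim n^{-\frac{\beta}{2\beta+(2-\theta)t}}\log n+\sigma_*.$$

For example, when $q=0$ and $d=t=\beta=4$, the exponent is $4/15$ instead of $1/4$. By Remark 5, the same procedure cannot beat $1/4$ under $P_Z^\omega$.

## 4. Discussion

Under (3.1), Theorem 4 and (1.1) determine the best exponent that the perturbed sieve MLE over regular architectures can guarantee uniformly in the latent distribution. In particular, arguments using only uniform approximation and entropy of the generator class cannot improve it, because they do not involve $P_Z$. Theorem 7 shows that using $P_Z$ can improve it.

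The results have limits. The latent distribution in Theorem 4 depends on $n$ and is discrete or sharply peaked. Theorem 7 uses a known variance and a random architecture, and we do not claim that its exponent is optimal. Thus we do not settle (1.2) for the uniform latent distribution with a deterministic architecture. However, by averaging over $j$, every prior on $\mathcal G$ admits a deterministic architecture whose average risk obeys Theorem 7. A proof of (1.2) for all such architectures would therefore need hard instances tailored to the architecture.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $k=\lceil\ell\rceil$ and divide $[0.1,0.2]$ into $k+1$ equal intervals. Let $b_0,\dots,b_k$ be rescaled copies of a smooth bump, supported in these intervals and equal to 1 on their middle thirds. For $\xi\in\mathbb R^{k+1}$ with $|\xi|_\infty=1$, put

$$G_\xi(x)=x+\frac ck\sum_i\xi_ib_i(x),\qquad f_\xi(z)=vG_\xi(z_1)e_1,\qquad v=\tau\wedge\ell^{-\beta}.$$

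For small $c$, each $G_\xi$ is an increasing bijection of $[0,1]$. The Hölder norm of $f_\xi$ is $O(vk^{\beta-1})$ and its image is a segment, so $f_\xi\in\mathcal G_0$.

By the Borsuk–Ulam theorem, there is a $\xi$ for which $G_\xi(Z_1)$ and $G_{-\xi}(Z_1)$ have the same first $k$ moments. The monotone coupling is optimal on the line, so

$$W_1(Q_{f_\xi},Q_{f_{-\xi}})=v\,\mathbb E|G_\xi(Z_1)-G_{-\xi}(Z_1)|\gtrsim v/k^2.$$

The standard normal density on $\mathbb R$ satisfies $\phi(x-y)=\phi(x)\sum_j\mathrm{He}_j(x)y^j/j!$ and $\int|\mathrm{He}_j|\phi\le\sqrt{j!}$. Since $v\le\tau$,

$$\|p_{f_\xi,\tau}-p_{f_{-\xi},\tau}\|_1\le\sum_{j>k}(j!)^{-1/2},$$

which is negligible. Le Cam's two-point inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Draw the $\omega_u$ independently and uniformly. The candidate points $u+i\delta e_1$, for $u\in A$ and $1\le i\le16$, are $\delta$-separated. For a fixed function $f'$, each of the $M$ values $f'(u)$ is therefore at distance less than $\delta/2$ from at most one candidate.

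Hence the number of $u$ with $\operatorname{dist}(u+\delta\omega_ue_1,f'(A))<\delta/2$ is a sum of independent indicators with total mean at most $M/16$. By Hoeffding's inequality, it exceeds $M/4$ with probability at most $e^{-cM}$.

By (F1), the union of all classes with $sL\le M/\ell^2$ has a $\delta/8$-net of cardinality $\exp(O(M/\ell))$. A union bound over this net proves the lemma. ∎

### A.3 Proof of Lemma 3

We first store prescribed numbers in $[0,1]$ at the points of $E$.

Let $T(x)=2x_+-4(x-\tfrac12)_+$ and $b=\lceil(\gamma+3)\log_2n\rceil$. The iterate $T^b$ maps every dyadic interval of length $2^{-b}$ onto $[0,1]$. By backward induction, any $v_0,\dots,v_{G-1}\in[0,1]$ therefore have a *code* $x\in[0,1]$ with $|T^{bi}(x)-v_i|\le2^{-b}$ for all $i$. Given $x$ and an integer $0\le i<G$, we have

$$T^{bi}(x)=\sum_{j=0}^{G-1}\big(T^{bj}(x)-|i-j|\big)_+ .$$

A network of constant width and depth $O(1+(G-1)b)$ computes this by updating the iterate, the counter $i-j$ and the partial sum. Duplicating units keeps its weights in $[-1,1]$.

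Take $G=(1\vee\lfloor L/(Cb)\rfloor)\wedge M_1$, with $C$ large enough that this decoder uses at most $L/2$ layers. Divide $E$ into groups of $G$ consecutive indices. The number of groups is

$$O(1+M_1\ell/L)=O(1+s/\ell^3).$$

The code of a point's group and its position in the group are piecewise linear functions of its index, with $O(1)$ knots per group. One hidden layer computes both, after multiplication by $n^{-C'}$ to bound the weights.

To undo this scaling, repeatedly copy a unit $\lfloor M^{1/3}\rfloor$ times and add the copies. This takes $O(1)$ layers. Since $s^2\ge sL>M/\ell^2$, all these layers together use $o(s/\ell^2)$ units and weights.

Run the construction in parallel for each output coordinate and for both $E$ and $E'$. The sets $A\cup B$, $E'$ and $E$ lie in fixed, separated slabs of the coordinate $z_1$. A network of constant size can therefore select the appropriate output, rescale it, use $x_0$ on $A\cup B$, and truncate to $[-K,K]$. Padding to depth $L$ costs $O(L)$ weights. For large $C_0$, the result belongs to $\mathcal F$. ∎

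### A.4 Structure of a Near-Maximizer

In this subsection $P_Z=P_Z^\omega$ and $\tau\le a\ell^{-2}$, so $h/\tau\gtrsim\ell^2$.

Suppose $Q_*$ has $k\le N$ atoms $x_c$, with masses $\pi_c$ and mutual distances at least $h/2$. We call the index $c$ a *cluster*, and call it *small* if $\pi_c=(1\pm a)/N$. Assume that at least $M_1$ clusters are small and at most one is not.

Let $U_c\subset V_c$ be the open balls about $x_c$ of radii $\tau\ell$ and $h/4$. For a density $p$, define

$$H_c^2=\int_{V_c}(\sqrt p-\sqrt{p_*})^2,\qquad T_c=\sum_{X_i\in V_c}\log\frac p{p_*}(X_i)-n(P-P_*)(V_c).$$

Put $b_0=11D+2$ and $\Delta=k\ell^{b_0}/n$.

**Lemma 8.** *With probability $1-o(1)$, every observation lies in the ball $U_c$ of its own cluster, and the following hold for every generator $f$ and every $\sigma>0$ such that $p=p_{f,\sigma}$ satisfies $R(p)\ge-k\ell$.*

*(i) $T_c\le\ell^{b_0}$ for all $c$, $R(p)\le\sum_cT_c+1$, and $d_H^2(p,p_*)\lesssim\Delta$.*

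*(ii) $\tau/2\le\sigma\le2\tau$. All but $O(N\Delta)$ small clusters are "good" in the following sense. There is a latent atom, of mass $w_c$, whose image $y_c$ satisfies $|y_c-x_c|\lesssim\tau$, and $p=w_c\phi_\sigma(\cdot-y_c)$ on $U_c$ up to a negligible relative error. Moreover,*

$$\sum_{c\text{ good}}|y_c-x_c|^2\lesssim N\Delta\tau^2.$$

*(iii) Let $S$ be a set of clusters with $\pi_c=(1+a)/N$, at distance at least $1/20$ from all other clusters. If $\nu$ clusters in $S$ are good and have $w_c=(1-a)/N$, then*

$$W_1(Q_f,Q_*)\ge c'a\nu/N-C(\Delta+\tau).$$

**Proof.** Gaussian tails give the assertion about the observations.

*Step 1: $\sigma\ge\tau\ell^{-9}$.* Partition the balls $U_c$ by cubes of side $\tau\ell^{-4}$ and apply Chernoff's bound. Since $D\ge2$, with probability $1-o(1)$ every ball of radius $\tau\ell^{-4}$ contains $O(\ell^{-8}n/N)$ observations from small clusters, while these clusters contain $\gtrsim n\ell^{-6}$ observations in total.

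The measure $Q_f$ has at most $N$ atoms. So $\gtrsim n\ell^{-6}$ observations are at distance at least $\tau\ell^{-4}$ from all of them. Also $p_*(X_i)\ge\tau^{-D}e^{-C\ell^2}$. It follows that

$$R(p)/n\le D\log(\tau/\sigma)-c'\ell^{-14}(\tau/\sigma)^2+C\ell^2.$$

This contradicts $R(p)\ge-k\ell$ if $\tau/\sigma>\ell^9$.

*Step 2: proof of (i).* The function $y\mapsto\tau^Dp(x_c+\tau y)$ is a Gaussian mixture with standard deviation at least $\ell^{-9}$. By Fourier inversion, its derivative of multi-order $\mu$ is bounded by $\ell^{9(D+|\mu|)}2^{|\mu|/2}\sqrt{\mu!}$.

Cover $\{|y|\le\ell\}$ by $O(\ell^{10D})$ cubes of side $\ell^{-9}$. On each cube, the Taylor polynomial of degree $\lceil\ell\rceil$ has negligible error. Round its coefficients, in coordinates scaled to the cube, to multiples of $n^{-3}$, and add $n^{-2}$. This gives a fixed family of $\exp(O(\ell^{11D+1}))$ nonnegative functions on $U_c$ such that each $p$ has a member $u\ge p$ with $\int_{U_c}(u-p)\le1/n$.

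For any set $U$ and fixed $u\ge0$,

$$\mathbb E\prod_{X_i\in U}\sqrt{\frac u{p_*}(X_i)}\le\exp\Big\{\frac n2\int_U(u-p_*)-\frac n2\int_U(\sqrt u-\sqrt{p_*})^2\Big\}.\tag{A.1}$$

Apply Markov's inequality with $U=U_c$, and take a union bound over $u$ and $c$. Outside $\bigcup_cU_c$ there are no observations, $P_*$ has negligible mass, and $(\sqrt p-\sqrt{p_*})^2\le p+p_*$. We obtain, simultaneously for all $c$ and $p$,

$$T_c\le\ell^{b_0}-nH_c^2/2.$$

If $O$ is the complement of $\bigcup_cV_c$, then $R(p)=\sum_cT_c-n(P-P_*)(O)$. This proves (i).

*Step 3: proof of (ii).* Declare a small cluster good if $H_c^2\le c_1/N$, where $c_1$ is a small constant. By (i), only $O(N\Delta)=o(M_1)$ small clusters fail. For a good cluster and a suitable constant $c_2=c_2(D)$,

$$P(|X-x_c|\le c_2\tau)\ge0.9/N,\qquad P(V_c)\le1.1/N.\tag{A.2}$$

Any Gaussian of covariance $\sigma^2I_D$ gives a ball of radius $2\varrho$ at least $2^De^{-2\varrho^2/\sigma^2}$ times the mass of the concentric ball of radius $\varrho$. Indeed, its density symmetrized about the centre is proportional to $\cosh\langle x,v\rangle e^{-|x|^2/2\sigma^2}$, and one substitutes $x\mapsto2x$. Thus (A.2) forces $\sigma\le3c_2\tau$.

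Consequently, an atom mapped within $h/8$ of $x_c$ puts all but a negligible part of its Gaussian in $V_c$. The other atoms contribute at most $\tau^{-D}e^{-c'\ell^4}$ to the density within $h/16$ of $x_c$. By (A.2), exactly one latent atom is mapped within $h/8$. Its Gaussian gives more than half its mass to the ball in (A.2), so $|y_c-x_c|\le c_2\tau$. Up to a negligible error,

$$H_c^2\ge\sqrt{w_c\pi_c}\;d_H^2\big(\phi_\sigma(\cdot-y_c),\phi_\tau(\cdot-x_c)\big).$$

For small $c_1$, the formula for the Hellinger distance between Gaussians gives $\sigma\in[\tau/2,2\tau]$ and, up to a negligible error, $|y_c-x_c|^2/\tau^2\lesssim NH_c^2$. On $U_c$ we have $w_c\phi_\sigma(\cdot-y_c)\ge\tau^{-D}e^{-C\ell^2}$, so the other atoms cause a negligible relative error. This proves (ii).

*Step 4: proof of (iii).* Since $p\le2p_*+2(\sqrt p-\sqrt{p_*})^2$, the complement of $\bigcup_cU_c$ and the balls of the small clusters that are not good have total $P$-mass $O(\Delta)$.

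Choose $\psi:\mathbb R^D\to[0,1]$ with bounded Lipschitz constant, equal to 1 on $U_c$ for $c\in S$ and to 0 on the other $U_c$. Then $(P_*-P)\psi\ge2a\nu/N-C\Delta$. Removing the Gaussian noise changes each integral by $O(\tau)$. ∎

### A.5 Proof of Theorem 4

Put $\tau_0=a\ell^{-b_0-7}$. The distribution $P_Z^\omega$ satisfies the hypothesis of Proposition 1, which proves the theorem when $\tau\ge\tau_0$.

Assume $\tau<\tau_0$. Then $\sigma_*\le a$, so it suffices to find $f_*$ for which $W_1(\hat Q,Q_*)\gtrsim a\ell^{-6}$ with probability $1-o(1)$. All random bounds below hold with that probability.

**Case 1: $sL\le M/\ell^2$.** Let $b$ be a smooth bump on $\mathbb R^t$, equal to 1 on the ball of radius $1/4$ and supported in the ball of radius $1/2$. Define

$$f_*(z)=z+\delta\sum_{u\in A}\omega_u\Big\{b\Big(\frac{z-u}h\Big)-b\Big(\frac{z-u-0.2e_1}h\Big)\Big\}e_1.$$

Its $\beta$-Hölder norm is bounded. It is $C^1$-close to the identity and equals the identity near the boundary, so its image is the cube and $f_*\in\mathcal G_0$. It sends $u\in A$ to $u+\delta\omega_ue_1$, sends the corresponding point of $B$ to $u+0.2e_1$, and fixes $E\cup E'$.

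Let $f_0(z)=z+v(z_1)e_1$, where $v$ is a fixed piecewise linear function equal to $0.2$ on $[0.1,0.2]$, to $-0.2$ on $[0.3,0.41]$, and to $0$ on $[0.5,1]$. Every regular sieve contains $f_0$. The measure $Q_{f_0}$ has exactly the same support as $Q_*$, with the masses on $f_*(A)$ and $f_*(B)$ exchanged. If $n_A$ and $n_B$ count the observations from these two sets, then

$$R(p_{f_0,\tau})=-(n_A-n_B)\log\frac{1+a}{1-a}+o(1)\ge-CN.$$

Thus Lemma 8 applies to $\hat p$, with $k=N$ and $\Delta=a^2\ell^{b_0}$.

By part (ii), the number of good clusters with $|y_c-x_c|>\delta/4$ is $O(N\Delta\tau^2/\delta^2)=o(M)$. Consider the $M$ clusters $S=f_*(A)$. All but $o(M)$ of them are good and have $|y_c-x_c|\le\delta/4$. By Lemma 2, at most $M/4$ of these receive an atom of $A$. At most $M_1=o(M)$ receive an atom of $E$. So at least $M/2$ receive a light atom, and part (iii) gives $W_1(\hat Q,Q_*)\gtrsim a$.

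**Case 2: $sL>M/\ell^2$.** Choose smooth nondecreasing functions $\chi$ and $v$ on $[0,1]$. Let $\chi=0$ on $[0,0.6]$ and $\chi=1$ on $[0.7,1]$. Let $v=0.7$ on $[0,0.7]$ and $v(x)=x$ on $[0.8,1]$. Define

$$f_*(z)=(1-\chi(z_1))\,x_0+\chi(z_1)\,(v(z_1),z_2,\dots,z_t).$$

The closure of its image is $[0.7,1]\times[0,1]^{t-1}$, so $f_*\in\mathcal G_0$. It fixes $E$ and sends all other atoms to $x_0$. There are $M_1$ small clusters, all heavy, and one large cluster, indexed by 0. Sums over $c$ below run over the small clusters.

Let $n_c$ and $\bar X_c$ be the count and sample mean of cluster $c$, and let $S_c=\sum_{X_i\in U_c}|X_i-\bar X_c|^2$. Put

$$\xi_c=n_c\log\frac{1-a}{1+a}+\frac{2an}N,\qquad Y=\sum_c\frac{n_c|\bar X_c-x_c|^2}{2\tau^2}.$$

Since $\mathbb En_c=(1+a)/a^2$, we have

$$\xi_c=-2a(n_c-\mathbb En_c)-2+O(a^3n_c).$$

The $\xi_c$ are exchangeable and have bounded moments of every order. Any two converge jointly to independent $\mathcal N(-2,4)$ variables. Chebyshev's inequality therefore gives

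$$\sum_c(\xi_c)_+\gtrsim M_1,\qquad\sum_c\xi_c^2\lesssim M_1.\tag{A.3}$$

*A competitor.* Place at $\bar X_c$ an atom of $E'$ if $\xi_c>0$, and an atom of $E$ otherwise. Send all remaining atoms to $x_0$, and take $\sigma=\tau$. Lemma 3 realizes this assignment to within $\tau/n^2$, at a cost of $o(1)$ in log-likelihood.

The mass $w_0$ at $x_0$ satisfies $0\le w_0-\pi_0\le2aM_1/N$. Using $|n_0-n\pi_0|\le\ell\sqrt n$, we get

$$n_0\log\frac{w_0}{\pi_0}-n(w_0-\pi_0)\ge-C\Big(\frac{\ell M_1}{\sqrt N}+\frac{M_1^2}N\Big)=-o(M_1).$$

The changes of mass sum to zero, so

$$R(\hat p)\ge\sum_c(\xi_c)_++Y-o(M_1).\tag{A.4}$$

In particular, Lemma 8 applies with $k=M_1+1$. The number $k'$ of small clusters that are not good is $O(a^2\ell^{b_0}M_1)$.

*An upper bound.* By part (i), cluster 0 and these $k'$ clusters contribute at most $(k'+1)\ell^{b_0}=o(M_1)$ to $R(\hat p)$. For a good cluster, part (ii) gives, up to a negligible error,

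$$T_c\le\xi_c\mathbf 1\{w_c\text{ is light}\}+\frac{n_c|\bar X_c-x_c|^2}{2\tau^2}+\Big[n_cD\log\frac\tau{\hat\sigma}-\frac{S_c}{2\hat\sigma^2}+\frac{S_c}{2\tau^2}\Big].$$

We claim that the brackets sum to at most $o(M_1)$. Let $n'=\sum_{\rm good}n_c\asymp M_1/a^2$ and $x=\sum_{\rm good}S_c/(n'D\tau^2)$. Maximizing over $\hat\sigma$ bounds their sum by $\tfrac12n'D(x-1-\log x)$.

Given the counts, the variables $e_c=S_c/\tau^2-n_cD$ are independent, with mean $-D$ and variance at most $2Dn_c$. Hence

$$\Big|\sum_ce_c\Big|\lesssim M_1+\ell\sqrt{M_1}/a,\qquad\sum_ce_c^2\lesssim\ell M_1/a^2.$$

Remove the $k'$ exceptional terms by the Cauchy–Schwarz inequality. This gives

$$\frac1{n'}\Big(\sum_{\rm good}e_c\Big)^2\lesssim a^2M_1+\ell^2+\ell k'=o(M_1).$$

Thus $n'(x-1)^2=o(M_1)$, which proves the claim.

Comparing with (A.4), we find

$$\sum_{c\text{ good},\ w_c\text{ light}}\xi_c\ge\sum_c(\xi_c)_+-o(M_1).$$

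By (A.3) and Cauchy–Schwarz, the left sum has $\nu\gtrsim M_1$ terms. Part (iii), with $S=E$, gives $W_1(\hat Q,Q_*)\gtrsim aM_1/N\asymp a\ell^{-6}$. ∎

### A.6 Proof of Lemma 6

On $\{z_1>\lambda\}$, apply $f$ to $((z_1-\lambda)_+/(1-\lambda),z_2,\dots,z_d)$. Two additional layers of constant width supply this input. Pass each output coordinate $f_i$ on through the single nonnegative unit $f_i+K$. In this way every weight of $f$ is used only once.

Let $k$ be the number of cells. Divide $(0,\lambda)$ into $k$ intervals with lengths proportional to the $w$-masses of the cells. Map the slab over each interval onto its cell by a coordinatewise affine map, and then apply $g$. This produces $\lambda Q^w$.

The map onto the cells is the sum of a piecewise linear function of $z_1$ and a fixed linear function of the other coordinates. Interpolate its jumps, and the switch at $z_1=\lambda$, on intervals of equal length and total length $n^{-D-9}$. All slopes are then polynomial in $n$. They can be realized with weights in $[-1,1]$ using $O(\ell)$ doubling layers.

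The second branch and the switch run in parallel with $f$, since $J\gg\ell$. A constant number of final layers selects the branch and truncates to $[-K,K]$. The depth increases by a constant, and the sparsity increases by

$$O\big(\ell\,r^{-\kappa(1+\theta)}+r^{-\theta d/\alpha}+J\big).$$

The definition of $\theta$ gives

$$\kappa(2-\theta)-2\theta\ge\max\{\kappa(1+\theta),\ \theta d/\alpha,\ 2\theta\}.$$

So this increase is at most $s_0$. ∎

### A.7 Proof of Theorem 7

Put $\varepsilon=r^{1-\theta}\ell$. Since $nr^2=r^{-\kappa(2-\theta)}$, (F2) supplies a family $\mathcal U$ of upper brackets for the largest sieve with $\log|\mathcal U|\lesssim n\varepsilon^2$. Also $\varepsilon^2\lesssim\lambda$. The random bounds below hold simultaneously with probability $1-O(1/n)$.

*Step 1: the increments are small on average.* Let $\Lambda_j=\sup_{f\in\mathcal F_j}R(p_{f,\tau})/n$. By (F3), $\mathcal F_{J+1}$ contains an $f_0$ within $r^{2-\theta}$ of $f_*$. Data processing from the joint law of $(Z,X)$ gives

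$$P_*(p_*/p_{f_0,\tau})\le\exp(Dr^{4-2\theta}/\tau^2).$$

Markov's inequality then yields $\Lambda_{J+1}\ge-C\varepsilon^2$.

Applying (A.1) with $U=\mathbb R^D$ gives $R(u)/n\le C\varepsilon^2-d_H^2(u,p_*)$ for all $u\in\mathcal U$. Consequently, with $\gamma_j=\Lambda_{j+1}-\Lambda_j\ge0$,

$$\sum_{j=J+1}^{2J}\gamma_j\lesssim\varepsilon^2,\qquad d_H(\hat p,p_*)+d_H(u,p_*)\lesssim\varepsilon.\tag{A.5}$$

Here $\hat p$ is the MLE over any $\mathcal F_j$, and $u$ is its upper bracket.

*Step 2: mixture directions.* Let $\mathcal W_0\subset\mathcal W$ be a $1/n$-net in the uniform norm, so that $\log|\mathcal W_0|\lesssim nr^2\ell$. Define

$$q_w=Q^w*\phi_\tau,\qquad\rho_w=(q_w/p_*)\wedge4,\qquad H_u=(p_*/u)\wedge2.$$

We have $P_*(p_*<n^{-3})=O(n^{-2})$, by integrating over a box of side $O(\sqrt\ell)$ and bounding the Gaussian tail. Also $P_*(p_*/p_{g,\tau})\lesssim1$. Hence $q_w(X_i)\ge p_{g,\tau}(X_i)/2\ge n^{-6}/2$ for all $i$ and $w$. The error in Lemma 6 therefore changes the average log-likelihood by $O(1/n)$, and

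$$\mathbb P_n\log(1-\lambda+\lambda q_w/\hat p)\le\gamma_j+C/n.$$

Now $q_w/\hat p\ge\rho_wH_u\in[0,8]$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Thus

$$\mathbb P_n(\rho_wH_u)-1\le\gamma_j/\lambda+C\lambda.\tag{A.6}$$

Uniformly over $\mathcal W_0$, Hoeffding's inequality gives $|(\mathbb P_n-P_*)\rho_w|\lesssim\lambda$. Since $P_*(H_u-1)^2\lesssim d_H^2(u,p_*)$, Bernstein's inequality gives, uniformly over $\mathcal W_0\times\mathcal U$,

$$|(\mathbb P_n-P_*)\{\rho_w(H_u-1)\}|\lesssim\varepsilon\,d_H(u,p_*)+\varepsilon^2.$$

So (A.6) also holds with $P_*$ in place of $\mathbb P_n$.

Because $(H_u-1)(p_*-u)\ge0$,

$$P_*(\rho_wH_u)\ge\int\rho_w(p_*-u)+\int\rho_w\,(p_*\wedge2u).$$

The last integral is at least

$$\int(q_w\wedge4p_*)-4\int(p_*-2u)_+\ge1-C\varepsilon^2.$$

Here we used (A.5) and the fact that $\int(q_w-4p_*)_+$ is negligible. The latter follows from a Gaussian tail bound conditional on $Z$, since $w\le2$ and $|g-f_*|/\tau\lesssim r^\theta$. As $\int(u-\hat p)=O(1/n)$, we conclude that

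$$(P_*-\hat P)\rho_w\le\gamma_j/\lambda+C\lambda\qquad\text{for all }w\in\mathcal W_0.\tag{A.7}$$

*Step 3: the Wasserstein distance.* By Kantorovich duality, truncation and rescaling, there is a 1-Lipschitz $\psi:\mathbb R^D\to[3/4,5/4]$ with

$$Q_*\psi=1,\qquad(Q_*-\hat Q)\psi\gtrsim W_1(\hat Q,Q_*).$$

Averaging $\psi\circ f_*$ over the cells gives a $w\in\mathcal W_0$ with $|w-\psi\circ f_*|\lesssim r^\theta$. Data processing yields

$$d_H^2(q_w,\psi p_*)\le\iint\Big(\sqrt{w(z)\phi_\tau(x-g(z))}-\sqrt{\psi(x)\phi_\tau(x-f_*(z))}\Big)^2dx\,dz\lesssim r^{2\theta}+\tau^2.$$

Hence the bounded function $G=\psi-\rho_w$ satisfies $\|G\|_{L^2(P_*)}\lesssim r^\theta+\tau$. It follows that

$$|(P_*-\hat P)G|\le2\|G\|_{L^2(P_*)}\,d_H(\hat p,p_*)+\|G\|_\infty\,d_H^2(\hat p,p_*)\lesssim\lambda+\tau.$$

Combining this with (A.7), and removing the Gaussian noise at a cost of $O(\tau)$, gives

$$W_1(\hat Q,Q_*)\lesssim\gamma_j/\lambda+\lambda+\tau.$$

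Finally, average over $j$. By (A.5), the average of $\gamma_j/\lambda$ is $O(\varepsilon^2/(J\lambda))=O(\lambda)$. The loss is bounded on the exceptional event, and $\tau\le r+\sigma_*$. ∎
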